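# Randomized Reversal of Concept Drift – How Many Ancestors Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a monitored system drifts, one would like to restore its earlier distribution by manipulating few features. Komnick et al. showed that it suffices to set the children of time and all their ancestors. We study how far this can be reduced, in a known causal model without hidden confounders, if the manipulated set is drawn anew for every sample. If each mechanism ignores its parents with a prescribed probability, a percolation cluster around the children suffices for exact reversal. We prove that this is optimal in the worst case on every graph. In faithful linear Gaussian models with mean drift, exact reversal gains nothing from randomization. For reversal up to a small error $\varepsilon$, we find a phase transition on deep symmetric Gaussian trees with $\Theta(h^a)$ ancestors at distance $h$ and signal-to-noise ratio $\gamma$ per edge. The optimal expected number of manipulated features is $\varepsilon^{-(1+a)\gamma/(1-a\gamma)+o(1)}$ if $a\gamma<1$, while almost all features are needed if $a\gamma>1$.

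**Keywords:** Concept Drift · Causal Explanations · Randomized Interventions · Percolation · Lower Bounds

## 1 Introduction

Production lines and supply networks change over time, and their operators have to respond. An explanation of such a change is most useful if it names an action that undoes it. Komnick et al. [9] formalized this as a *drift-reversing intervention*. They proved that one is obtained by controlling the features directly affected by time together with all their ancestors. As they remark, this set looks too large: a distant ancestor has to be controlled even if it has hardly any influence on the drifting features.

Their intervention assigns random values to a fixed set of features. We let the set be random too, and ask how many features have to be manipulated per sample on average. The intervention still uses only $\mathrm{do}$-operations and observes nothing. We assume a known causal model without hidden confounders and obtain two answers.

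- Suppose every feature has at most $\Delta$ parents besides time and consults them with probability at most $\theta$. For one drifting feature, the worst-case cost of exact reversal is $1/(1-\Delta\theta)$ if $\Delta\theta<1$, however many ancestors there are. It is linear in the number of features if $\Delta\theta>1$. Both facts follow from an exact worst-case formula that holds on every graph.
- Faithful linear Gaussian models with mean drift need all ancestors for exact reversal. On symmetric Gaussian trees we determine how this changes when a small error is allowed. A chain then has a cost that is bounded in its length, whereas a complete binary tree needs almost every feature, however weak its edges are.

Sections 2–4 provide the background. Section 5 contains the main results, Section 6 applies them, and Section 7 concludes. All proofs are in Appendix A.

## Notation

There is a finite set $\mathcal F$ of $d$ features, each with values in $\mathbb R$ or in a finite set. We write $X_F$ for the coordinates in $F\subseteq\mathcal F$. The total variation distance is $\|P-Q\|=\sup_B|P(B)-Q(B)|$. For a standard normal variable $\xi$, we put $\bar\Phi(L)=\mathbb P[\xi>L]$ and $\psi(L)=\mathbb P[|\xi|>L]$.

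## 2 Concept Drift

A data stream is described by a distribution $\mathcal D_t$ for every time point $t$. It drifts if these distributions differ. If the time $T$ of an observation $X$ is regarded as random, drift is the statistical dependence of $X$ and $T$ [6]. Reversing the drift means making the system produce $\mathcal D_t$, for a *target time* $t$, although the *current time* is $s$.

## 3 Related Work

The closest work is [9], which adds causality to model-based drift explanations [7]. The effects of different causal drift events are examined in [1]. Sparse shift interventions that move a system to a target state are designed in [18, 19]. Kumar and Sinha [10] study mixtures of $\mathrm{do}$-interventions and ask when the components can be identified. We are not aware of earlier bounds on the cheapest such mixture that reverses a drift.

Our upper bounds use two classical ideas: splitting a kernel by Doeblin minorization [14], and exploring a "clan of ancestors" backwards, as in perfect simulation [4, 5]. Following Evans and Schulman [3], the same percolation process was used to bound the flow of information through Bayes networks by Polyanskiy and Wu [17] and by Makur and Singh [12]. Nonlinear contraction bounds for channels with vanishing Doeblin coefficient appear in [11, 16]. These works do not consider the cost of interventions. Our main contribution lies in the matching lower bounds, which hold for every way of choosing the set and its values.

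Our random sets resemble the local witness sets of Boolean functions [8]. The Gaussian lower bound looks for rare large deviations, as in sparse mixture detection [2]. It weights these tests by a flow, whose nonlinear energy is familiar from the Ising model on trees [15].

## 4 Computational Causality

Let $G$ be a directed acyclic graph on $\mathcal F\cup\{T\}$ in which $T$ has no parents. Let $C\neq\emptyset$ be the set of children of $T$, and let $A$ consist of $C$ and all its ancestors except $T$. We write $\mathrm{pa}(f)$ for the parents of $f$ *other than* $T$.

Each feature has a *mechanism* $P_f^t(\cdot\mid x_{\mathrm{pa}(f)})$, which depends on $t$ only if $f\in C$. Then $\mathcal D_t=\bigotimes_f P_f^t$, where kernels are always composed in a topological order. The operation $\mathrm{do}(X_F=z)$ replaces the mechanisms of $F$ by the constants $z$. The model is *faithful* if all conditional independences of $(X,T)$ are implied by $G$.

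In these terms, $F$ is *drift-reversing* [9, Definition 5] if, for almost all $s$ and $t$, setting $X_F$ to a sample of its marginal under $\mathcal D_t$ produces $\mathcal D_t$ at time $s$. In a faithful model, $A$ is drift-reversing and every drift-reversing set contains $C$ [9, Theorem 2].

A second kind of intervention in [9] alters only $C$, but has to read the values of other features before it acts. We consider only interventions that read nothing.

## 5 Randomized Reversal of Concept Drift

We first define random manipulated sets. We then determine their worst-case cost for noisy mechanisms, and finally turn to Gaussian models.

### 5.1 A Random Set of Features

**Definition 1 (Randomized Intervention).** A *randomized intervention* is a random pair $(F,Z)$ of a set $F\subseteq\mathcal F$ and values $Z$ for $X_F$, drawn independently of time and of the system. Its outcome at time $s$ is

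$$Q_s=\mathbb E\big[P_G(\,\cdot\mid \mathrm{do}(X_F=Z),\,T=s)\big].$$

Its *error* is $\|Q_s-\mathcal D_t\|$ and its *cost* is $\mathbb E|F|$. It is *exact* if the error is zero.

The interventions of [9] are exact ones with constant $F$. If $(F,Z)$ is redrawn for every sample, an exact intervention yields independent samples of $\mathcal D_t$, whether or not $F$ is constant.

Our upper bounds hold for all current times at once. Our lower bounds use only $s=1$ and $t=0$, so they also apply to interventions tailored to these two times.

### 5.2 First Analysis and Its Optimality

Fix numbers $\theta_f\in(0,1]$. We call a model *$\theta$-noisy* at time $t$ if there are probability measures $\nu_f$ such that

$$P_f^t(\cdot\mid x)\ \ge\ (1-\theta_f)\,\nu_f \tag{1}$$

for all $f$ and all parent values $x$. This is Doeblin's condition. It says that $f$ can be simulated by consulting its parents only with probability $\theta_f$. Every model with finite ranges and positive probability tables satisfies it with all $\theta_f<1$.

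**Definition 2 (Drift Cluster).** Declare each feature $f$ *open* with probability $\theta_f$, independently. The *drift cluster* $\mathcal K\subseteq A$ is the smallest set that contains $C$ and contains $\mathrm{pa}(f)$ for each of its open members $f$. We put $\pi_g=\mathbb P[g\in\mathcal K]$.

For later use, we require (1) only for $x$ in a measurable set $B_f$. Define the Markov kernel $M_f$ as $(P_f^t-(1-\theta_f)\nu_f)/\theta_f$ on $B_f$ and as $P_f^t$ elsewhere.

> **Algorithm 1: Randomized Drift Reversal** (run once per sample)
>
> 1. Draw the drift cluster by exploring backwards from $C$, and put $F\gets\mathcal K$.
> 2. For $f\in F$ in topological order, draw $Z_f\sim M_f(\cdot\mid Z_{\mathrm{pa}(f)})$ if $f$ is open, and $Z_f\sim\nu_f$ otherwise.
> 3. Apply $\mathrm{do}(X_F=Z)$.

**Theorem 1.** *Assume that (1) holds for all $f$ and all $x\in B_f$. Then Algorithm 1 has cost $\sum_g\pi_g$, and at every current time $s$,*

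$$\|Q_s-\mathcal D_t\|\le\sum_f(1-\theta_f)\,\mathcal D_t\big(X_{\mathrm{pa}(f)}\notin B_f\big).$$

*In particular, a $\theta$-noisy model admits exact reversal at cost $\sum_g\pi_g$.*

Other strategies are conceivable. One might steer a feature indirectly through its ancestors, or mix interventions whose errors cancel. In the worst case, none of them lowers the probability of manipulating even a single feature.

**Theorem 2.** *Let $G$ be any graph as in Section 4, let $\theta\in(0,1]^{\mathcal F}$, and let $\delta>0$. There is a faithful, strictly positive model on $G$, with $T\in\{0,1\}$ and six values per feature, that is $\theta$-noisy at time $0$ and has the following property. For every $\varepsilon\ge0$, every randomized intervention with $\|Q_1-\mathcal D_0\|\le\varepsilon$ satisfies*

$$\mathbb P[g\in F]\ \ge\ \pi_g-2\varepsilon-\delta\qquad\text{for all }g\in\mathcal F.$$

Hence, on every graph, the supremum of the optimal exact cost over faithful $\theta$-noisy models equals $\mathbb E|\mathcal K|$. The saving is due to the randomness of the set: if $\delta<\min_{g\in A}\pi_g$, an exact intervention with constant $F$ must contain all of $A$ in these models.

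### 5.3 A Refined Analysis for Gaussian Models

A *linear Gaussian model with mean drift* is given by

$$X_f=\sum_{g\in\mathrm{pa}(f)}\alpha_{fg}X_g+\sigma_f\xi_f+\mu_fT.$$

Here the $\xi_f$ are independent standard normal variables, $\sigma_f>0$, and $\mu_f\ne0$ exactly for $f\in C$. The current time is $1$ and the target time is $0$. One might expect small edge weights to act like a small $\theta$, but they do not.

**Theorem 3.** *In a faithful linear Gaussian model with mean drift, every exact randomized intervention has $A\subseteq F$ almost surely.*

We therefore allow an error. The answer then depends on how quickly the number of ancestors grows with their distance.

**Definition 3 (Symmetric Gaussian Tree).** Let $C=\{f_0\}$, where $f_0$ has no children and every other feature has exactly one. The *depth* of a feature is its distance to $f_0$, and $n$ is the largest depth. For each $h<n$, either all features of depth $h$ have one parent or all have two. For $\gamma>0$ and $\mu\neq0$, put

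$$X_f=\sigma_f\Big(\xi_f+\sqrt\gamma\sum_{g\in\mathrm{pa}(f)}X_g\Big)+\mu T\,\mathbf 1[f=f_0],\qquad \sigma_f^2=\frac1{1+\gamma|\mathrm{pa}(f)|}.$$

We write $N_h$ for the number of features of depth $h$, and $V_m$ for the set of features of depth at most $m$.

Under $\mathcal D_0$ every feature is standard normal, and $\gamma$ is the signal-to-noise ratio of an edge. The depth that has to be controlled is governed by

$$R_m(\beta)=\sum_{h=1}^m\Big(\frac{\varepsilon}{N_h}\Big)^{\beta}.$$

**Theorem 4.** *Fix $\gamma,\beta>0$ and $\mu\ne0$. There are $\varepsilon_0>0$ and a function $\eta$ with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$ such that the following holds for every symmetric Gaussian tree with parameters $\gamma,\mu$, every $m\le n$, and every $\varepsilon\in(0,\varepsilon_0]$.*

1. *If $\beta>\gamma$ and $R_m(\beta)\ge1$, then some randomized intervention with error at most $\varepsilon$ always has $F\subseteq V_m$.*
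2. *If $\beta<\gamma$ and $R_m(\beta)\le1$, then every randomized intervention with error at most $\varepsilon$ has $\mathbb E|F\cap V_m|\ge(1-\eta(\varepsilon))|V_m|$.*

Up to an arbitrarily small change of the exponent, almost all ancestors are thus needed until $R_m(\gamma)$ reaches one, and none are needed beyond that depth.

## 6 Case Studies

### 6.1 The sprinkler

In the running example of [9], a sprinkler depends on time and on the weather, so $A$ contains the weather. Suppose that at the target time the sprinkler runs with probability $0.5$ in dry weather and $0.1$ in rain.

With probability $0.6$, Algorithm 1 sets only the sprinkler, switching it on with probability $1/6$. Otherwise it also draws the weather from its usual distribution, and switches the sprinkler on exactly if it is dry. The reversal is exact, although the weather is left alone for most samples.

### 6.2 Networks of bounded in-degree

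**Corollary 1.** *Fix an integer $\Delta\ge1$ and $\theta\in(0,1]$, and put $\lambda=\Delta\theta$. Consider the faithful models with $|\mathrm{pa}(f)|\le\Delta$ for all $f$ that are $\theta$-noisy at the target time with all $\theta_f=\theta$.*

1. *If $\lambda<1$, exact reversal is possible at cost at most $|C|/(1-\lambda)$, and the factor $1/(1-\lambda)$ is optimal. Error $|C|\lambda^h$ is possible without ever manipulating a feature at distance $h$ or more from $C$.*
2. *If $\lambda=1$, the optimal exact cost is unbounded, even for $|C|=1$.*
3. *If $\lambda>1$, there are $c>0$ and models with $|C|=1$ and arbitrarily large $d$ in which every randomized intervention with error at most $c$ costs at least $cd$.*

The intuition of [9] that distant ancestors should hardly matter is therefore correct below the threshold, and can fail above it.

### 6.3 Gaussian chains and trees

Fix $\gamma$, $\mu$ and an infinite sequence of level sizes $N_h$ as in Definition 3. Let $\kappa_n(\varepsilon)$ be the infimum of the costs of randomized interventions with error at most $\varepsilon$ on the tree of depth $n$.

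**Corollary 2.** *As $\varepsilon\to0$, the following holds.*

1. *If $N_h=\Theta(h^a)$ with $0\le a<1/\gamma$, then $\sup_n\kappa_n(\varepsilon)=\varepsilon^{-(1+a)\gamma/(1-a\gamma)+o(1)}$.*
2. *If $N_h=\Omega(h^a)$ with $a>1/\gamma$, then $\inf_n\kappa_n(\varepsilon)/|V_n|\to1$.*

For a chain whose neighbours have correlation $\rho$, the exponent is $\gamma=\rho^2/(1-\rho^2)$. If $\rho=1/2$, for example, $\varepsilon^{-1/3+o(1)}$ features are necessary and sufficient on long chains. The complete binary tree falls under the second case for every $\gamma>0$. There, even randomization and a small error together save only a vanishing fraction of the set proposed in [9].

## 7 Conclusion

Drawing the manipulated set at random replaces the ancestors of the drifting features by a percolation cluster. For noisy mechanisms, this is the best general guarantee on every graph. Faithful linear Gaussian models benefit only if an error is allowed, and on symmetric trees the benefit disappears once the growth exponent exceeds $1/\gamma$.

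Our cost counts manipulations per sample. Exact reversal may still require the ability to manipulate every ancestor occasionally. We have not determined the cost at the critical value $a\gamma=1$, nor the approximate cost on general Gaussian graphs.

## A Proofs

### A.1 Noisy mechanisms

*Proof of Theorem 1.* The cost is $\mathbb E|\mathcal K|=\sum_g\pi_g$.

Let $\omega\in\{0,1\}^{\mathcal F}$ record which features are open. Changing $\omega$ outside $\mathcal K(\omega)$ does not change the cluster. Hence $\{0,1\}^{\mathcal F}$ is partitioned into cells $(S,\omega_S)$, where $S$ is the cluster, $\omega_S$ is fixed, and the other coordinates are arbitrary.

Put $\tilde k_f^1=\theta_fM_f$ and $\tilde k_f^0=(1-\theta_f)\nu_f$. In a given cell, the parents of every open $f\in S$ lie in $S$, so $Z_{\mathrm{pa}(f)}=X_{\mathrm{pa}(f)}$. Every $f\notin S$ lies outside $C$, so it follows $P_f^s=P_f^t$. Therefore

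$$Q_s=\sum_{(S,\omega_S)}\ \bigotimes_f\begin{cases}\tilde k_f^{\omega_f},&f\in S,\\ P_f^t,&f\notin S.\end{cases}$$

Now put $k_f^1=\tilde k_f^1$, $k_f^0=\mathbf 1[x_{\mathrm{pa}(f)}\in B_f]\,\tilde k_f^0$ and $e_f=(1-\theta_f)\mathbf 1[x_{\mathrm{pa}(f)}\notin B_f]$. By the definition of $M_f$,

$$k_f^0+k_f^1=(1-e_f)P_f^t\le P_f^t.$$

Replace $\tilde k_f^{\omega_f}$ by $k_f^{\omega_f}$ for $f\in S$, replace $P_f^t$ by $k_f^0+k_f^1$ for $f\notin S$, and expand. Since the cells form a partition, every $\omega$ occurs exactly once. As measures,

$$Q_s\ \ge\ \sum_\omega\bigotimes_fk_f^{\omega_f}=\bigotimes_f(k_f^0+k_f^1)=\prod_f(1-e_f)\cdot\mathcal D_t\ \ge\ \Big(1-\sum_fe_f\Big)\mathcal D_t.$$

Thus $\mathcal D_t(B)-Q_s(B)\le\sum_f\int e_f\,d\mathcal D_t$ for every event $B$, which is the claim. □

*Proof of Theorem 2.* We construct a base model and then perturb it.

**The base model.** Let $X_f=(U_f,W_f)\in\{0,1\}\times\{0,1,\bot\}$, where $U_f$ is a fresh fair bit. Let $p_f$ be the parity of $(U_g)_{g\in\mathrm{pa}(f)}$, which is $0$ if there are no parents. At time $0$, an independent coin sets $W_f=p_f$ with probability $\theta_f$ and $W_f=\bot$ otherwise. At time $1$, the features in $C$ instead have $W_f=1-p_f$. Condition (1) holds at time $0$ with $\nu_f$ uniform on $\{0,1\}\times\{\bot\}$.

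For a data point $X$, call $f$ open if $W_f\neq\bot$. Let $O$ be the set of open features and $\mathcal K(X)$ the resulting cluster. Call $X$ *valid* if $W_f=p_f$ for all $f\in O$. Under $\mathcal D_0$, the point is always valid, and $g\in\mathcal K(X)$ has probability $\pi_g$. If an intervention has error at most $\varepsilon$, its outcome $X$ at time $1$ therefore satisfies

$$\mathbb P[\text{invalid}]\le\varepsilon,\qquad\mathbb P[g\in\mathcal K(X),\ \text{valid}]\ge\pi_g-\varepsilon.$$

Condition on $(F,Z,O)$. This determines $\mathcal K(X)$ and leaves the bits $U_j$, $j\notin F$, independent and fair. Suppose that $\mathcal K(X)\not\subseteq F$.

- If $C\not\subseteq F$, then $X$ is invalid.
- Otherwise, by minimality of the cluster, some open $f\in F$ has a parent outside $F$. Then $W_f$ is fixed while $p_f$ is a fair bit, so $X$ is invalid with conditional probability at least $1/2$.

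Consequently $\mathbb P[\mathcal K(X)\not\subseteq F,\ \text{valid}]\le\mathbb P[\text{invalid}]\le\varepsilon$. This gives

$$\mathbb P[g\in F]\ge\mathbb P[g\in\mathcal K(X),\ \text{valid}]-\varepsilon\ge\pi_g-2\varepsilon. \tag{2}$$

**The perturbation.** For a fixed graph and fixed finite ranges, the probability tables that give an unfaithful distribution form a Lebesgue null set [13]. The tables that satisfy (1) at time $0$ with our $\nu_f$ form a convex set. It has full dimension, because all $\theta_f>0$, and it contains the base model with uniform $T$. Hence it contains a faithful, strictly positive model all of whose conditional distributions are within $\delta/(4d)$ of the base ones in total variation.

Coupling feature by feature shows that $\mathcal D_0$ and $Q_1$ each move by at most $\delta/4$. An intervention with error at most $\varepsilon$ in the new model thus has error at most $\varepsilon+\delta/2$ in the base model. Now (2) gives the claim. □

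### A.2 Gaussian models

Since $\log\psi(L)\sim-L^2/2$ as $L\to\infty$, for all $0<b<b'$ there is a constant $c$ with

$$\psi(\sqrt{b'}\,L)\le c\,\psi(L)^b\qquad\text{for all }L\ge0. \tag{3}$$

Fix a topological order and define the residuals $r_f(x)=(x_f-\sum_g\alpha_{fg}x_g)/\sigma_f$. Under $\mathcal D_0$ they are independent and standard normal. Under an intervention at time $1$, given $(F,Z)$, we have $r_f=\xi_f+\mu_f/\sigma_f$ for every $f\notin F$.

**Lemma 1.** *Let $f\in C$ and $0<u\le|\mu_f|/\sigma_f$. Every randomized intervention with error at most $\varepsilon$ satisfies*

$$\mathbb P[f\notin F]\le\eta_u(\varepsilon):=\inf_L\frac{\varepsilon+\bar\Phi(L)}{\bar\Phi(L-u)}.$$

*Moreover, $\eta_u(\varepsilon)\to\eta_u(0)=0$ as $\varepsilon\to0$.*

*Proof.* The event $\{\mathrm{sign}(\mu_f)\,r_f>L\}$ has probability $\bar\Phi(L)$ under $\mathcal D_0$. Under $Q_1$ its probability is at least $\mathbb P[f\notin F]\,\bar\Phi(L-u)$. This gives the bound. The last claim holds because $\bar\Phi(L)/\bar\Phi(L-u)\to0$ as $L\to\infty$. □

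Next we detect the places where the manipulated set ends. Inverting the definition of the residuals gives a linear identity $x_f=\sum_{j\le f}b_{fj}r_j(x)$, valid for all $x$.

A *probe* $(I,f)$ consists of an interval $I$ of the order and a feature $f$ after $I$. Split the identity as $x_f=y_0+y_1+y_2$, according to whether $j$ lies before, in, or after $I$. Let $v_1$ and $v_2$ be the variances of $y_1$ and $y_2$ under $\mathcal D_0$, and note that $v_2\ge\sigma_f^2>0$. The *gain* of the probe is $v_1/v_2$. The probe is *cut* if $f\in F$ and $I\cap F=\emptyset$.

**Lemma 2.** *Let $0<b<\gamma_*$. Consider finitely many probes, each with gain at least $\gamma_*$ and a weight $u_i\in(0,1]$, and define their energy as $\mathcal E=\sum_iu_i^{1+b}$. Let $J$ be a set of cut probes, chosen as a function of $F$, whose intervals are pairwise disjoint and whose total weight $U=\sum_{i\in J}u_i$ is at most $1$. Then every randomized intervention with error at most $\varepsilon$ satisfies*

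$$\mathbb EU\le c\,\max\big\{\varepsilon,\ (\varepsilon^b\mathcal E)^{1/(1+b)}\big\},$$

*where $c$ depends only on $b$ and $\gamma_*$.*

*Proof.* We may assume that there is at least one probe and that $\varepsilon>0$; the case $\varepsilon=0$ follows by taking a limit. For a probe $(I,f)$, put $\zeta=(1/v_1+1/v_2)^{1/2}$ and

$$Y=\frac1\zeta\Big(\frac{y_1}{v_1}-\frac{y_2}{v_2}\Big)=\zeta y_1-\frac{x_f-y_0}{\zeta v_2}.$$

By the first expression, $Y$ is standard normal under $\mathcal D_0$.

Now condition on $(F,Z)$ and suppose that the probe is cut. Then $x_f$ is fixed. By the second expression, $Y$ is determined by the features up to the end of $I$. Given the features before $I$, the residuals in $I$ are independent normal variables of unit variance. So $Y$ is conditionally normal, with variance $\zeta^2v_1=1+v_1/v_2\ge1+\gamma_*$.

Let $\tau\in(0,1]$ and define $L_i$ by $\psi(L_i)=\tau u_i$. Probe $i$ raises an *alarm* if $|Y_i|>\sqrt{1+\gamma_*}\,L_i$. By (3), the probability of any alarm under $\mathcal D_0$ is at most $c_1\tau^{1+b}\mathcal E$.

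Under the intervention, condition on $(F,Z)$ and go through the probes of $J$ in the order of their intervals. The statistics of the earlier probes are determined by the features before the current interval. Moving the mean of a centred normal variable only increases the probability that it leaves a symmetric interval. So probe $i$ raises an alarm with probability at least $\tau u_i$, given the earlier probes. The conditional probability of some alarm is thus at least $1-e^{-\tau U}\ge\tau U/2$.

The event that some probe of the whole family raises an alarm depends on $X$ only. Therefore

$$\tfrac\tau2\,\mathbb EU\le\varepsilon+c_1\tau^{1+b}\mathcal E.$$

For $\tau=\min\{1,(\varepsilon/\mathcal E)^{1/(1+b)}\}$ the right-hand side is at most $(1+c_1)\varepsilon$, and the claim follows. □

*Proof of Theorem 3.* By Lemma 1, $C\subseteq F$ almost surely.

Let $g\to f$ be an edge between features. Given $T$ and the features before $g$, the pair $(X_g,X_f)$ is normal with covariance $\sigma_gb_{fg}$. Adjacent nodes of a faithful model are never conditionally independent, so $b_{fg}\neq0$. Thus the probe $(\{g\},f)$ has positive gain.

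Apply Lemma 2 to this single probe, with weight $1$ and $\varepsilon=0$. It gives $\mathbb P[f\in F,\ g\notin F]=0$. Hence $F$ is almost surely closed under taking parents and contains $A$. □

*Proof of Theorem 4, part 1.* Put $x_h=\varepsilon/N_h\le\varepsilon$. We may take $m$ minimal with $R_m(\beta)\ge1$, so that $R_m(\beta)\le2$. Choose $\gamma'\in(\gamma,\beta)$. Then choose $\beta'\in(0,\beta)$ so close to $\beta$ that

$$\iota:=\beta'(1+1/\gamma')-1-\beta>0.$$

Below, "small $\varepsilon$" depends only on these constants.

Let $H=\{1\le h\le m:N_h=N_{h-1}\}$. For $h\in H$, put $q_h=x_h^{\beta'}$ and define $L_h$ by $\psi(\sqrt\gamma L_h)=q_h$. A feature $f$ of depth $h-1$ has a single parent. Its target mechanism is $\mathcal N(\rho x,\sigma^2)$, where $\sigma^2=1/(1+\gamma)$ and $\rho=\sigma\sqrt\gamma$.

For $|x|\le L_h$, the density of this mechanism at $y$ is at least $\sigma^{-1}\varphi((|y|+\rho L_h)/\sigma)$, where $\varphi$ is the standard normal density. This lower bound has total mass $\psi(\sqrt\gamma L_h)=q_h$. So (1) holds on $B_f=[-L_h,L_h]$ with $\theta_f=1-q_h$. For all other features take $\theta_f=1$.

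**Error.** By (3), $\psi(L_h)\le c\,q_h^{1/\gamma'}$. For small $\varepsilon$, Theorem 1 bounds the error of Algorithm 1 by

$$\sum_{h\in H}N_hq_h\psi(L_h)\le c\,\varepsilon\sum_{h\in H}x_h^{\beta+\iota}\le2c\,\varepsilon^{1+\iota}\le\varepsilon/2.$$

**Depth.** For small $\varepsilon$, the levels outside $H$ contribute at most $\sum_{k\ge1}(\varepsilon2^{-k})^\beta\le1/2$ to $R_m(\beta)$. Hence $\sum_{h\in H}x_h^\beta\ge1/2$.

Put $H_k=\{h\in H:N_h=2^k\}$, $\tau=(\beta-\beta')/2$ and $c'=(1-2^{-\tau})/2$. Since $\sum_{k\ge0}c'2^{-\tau k}=1/2$, there is a $k$ with $\sum_{h\in H_k}x_h^\beta\ge c'2^{-\tau k}$. Writing $x=\varepsilon2^{-k}$, we get

$$\sum_{h\in H_k}q_h=x^{-2\tau}\sum_{h\in H_k}x_h^\beta\ge c'x^{-\tau}.$$

A feature belongs to the cluster only if all its proper descendants are open. So the cluster reaches depth $\max H_k\le m$ with probability at most

$$2^k\prod_{h\in H_k}(1-q_h)\le\varepsilon\,x^{-1}e^{-c'x^{-\tau}}\le\varepsilon/2.$$

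The last step holds for small $\varepsilon$, because $x\le\varepsilon$. On this event we apply no intervention. This adds at most $\varepsilon/2$ to the error and ensures $F\subseteq V_m$. □

*Proof of Theorem 4, part 2.* Order the features recursively, listing the subtrees of the parents of $f$ one after the other and then $f$ itself. A feature with a single parent then directly follows that parent. Let $\sigma$ and $\rho$ be as in part 1. Fix $\beta_1\in(\beta,\gamma)$ and an integer $\ell$ with $\gamma(1-\rho^{2\ell})>\beta_1$. We use two kinds of probes.

- A *short probe* is $(\{g\},f)$ for an edge $g\to f$. Here $v_1=\gamma\sigma_f^2\sigma_g^2$ and $v_2\le1$, so the gain is at least $\gamma_0=\gamma/(1+2\gamma)^2$. Put $\beta_0=\gamma_0/2$.
- A *long probe* is $(\{g_\ell,\dots,g_1\},f)$ for a path $g_\ell\to\dots\to g_1\to f$ whose $\ell+1$ features each have exactly one parent. These features are consecutive in the order. Here $v_2=\sigma^2$ and $v_1=\sigma^2\sum_{j=1}^\ell\rho^{2j}$, so the gain is $\gamma(1-\rho^{2\ell})$.

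We call $g$, respectively $g_1$, the *foot* of the probe. We use only probes whose foot has a depth $h\le m$, and apply Lemma 2 to three families.

**Family 1** consists of all short probes, with weights $1/|V_m|$ and $b=\beta_0$. Its energy is at most $1$. Let $J$ contain all its cut probes. Their feet are distinct, because each feature has at most one child. So their intervals are disjoint and their total weight is at most $1$.

**Family 2** consists of the short probes for which one of the levels $h-1,\dots,h+\ell-1$ consists of features with two parents. The weights are $1/N_h$, and $b=\beta_0$. Among the depths $h$ with $N_h=2^k$, only the first one and the last $\ell$ can qualify. So the energy is at most $(\ell+1)\sum_{k\ge0}2^{-k\beta_0}$, which is a constant.

**Family 3** consists of all long probes, with weights $1/N_h$ and $b=\beta_1$. Its energy satisfies

$$\varepsilon^{\beta_1}\mathcal E\le R_m(\beta_1)\le\varepsilon^{\beta_1-\beta}R_m(\beta)\le\varepsilon^{\beta_1-\beta}.$$

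In families 2 and 3, let $J$ contain those cut probes whose foot is not a proper ancestor of the foot of another cut probe of the same family. The subtrees of these feet are disjoint and contain the respective intervals. They also cover the subtrees of the feet of all cut probes of the family. The subtree of a foot of depth $h$ contains the fraction $1/N_h$ of every level from $h$ on. Hence the total weight of $J$ is at most $1$, and it bounds the fraction of $V_m$ that is covered.

Let $U_1,U_2,U_3$ be the total weights of the three sets $J$. Lemma 2 gives

$$\mathbb EU_1+\mathbb EU_2=O\big(\varepsilon^{\beta_0/(1+\beta_0)}\big),\qquad\mathbb EU_3=O\big(\varepsilon^{(\beta_1-\beta)/(1+\beta_1)}\big), \tag{4}$$

with constants that depend only on $\gamma$ and $\beta$.

Now suppose that $f_0\in F$, and let $v\in V_m\setminus F$. Follow the path from $v$ towards $f_0$ until it first meets a feature $f\in F$. Let $g$ be the feature just before $f$. Then the short probe $(\{g\},f)$ is cut, and there are three cases.

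- The distance from $v$ to $f$ is at most $\ell$. Each cut short probe accounts for fewer than $2^\ell$ such features $v$.
- The distance exceeds $\ell$, and one of the last $\ell+1$ features of the path from $v$ to $f$ has two parents. Then $g$ is the foot of a cut probe of family 2.
- The distance exceeds $\ell$, and these $\ell+1$ features each have one parent. Then $g$ is the foot of a cut probe of family 3.

Altogether,

$$\frac{|V_m\setminus F|}{|V_m|}\le\mathbf 1[f_0\notin F]+2^\ell U_1+U_2+U_3.$$

Take expectations, and apply (4) and Lemma 1 with $u=|\mu|\le|\mu|/\sigma_{f_0}$. The resulting bound $\eta(\varepsilon)$ tends to $0$ and depends neither on the tree nor on $m$. □

### A.3 Case studies

*Proof of Corollary 1.* **Parts 1 and 2.** At most $|C|\Delta^h$ directed paths of length $h$ between features end in $C$. Call a path open if all its features except the first are open, which has probability $\theta^h$. The cluster consists of the starting points of the open paths. Hence $\mathbb E|\mathcal K|\le|C|\sum_h\lambda^h$, and Theorem 1 gives the upper bound.

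The cluster reaches distance $h$ with probability at most $|C|\lambda^h$. Applying no intervention on that event gives the claim about distant features.

On the complete $\Delta$-ary tree of depth $n$, directed towards a single child of $T$, we have $\sum_g\pi_g=\sum_{h\le n}\lambda^h$. Theorem 2, with $\delta\to0$ and then $n\to\infty$, gives the optimality in part 1 as well as part 2.

**Part 3.** Put $\Lambda=\lambda/(\lambda-1)$. For a large integer $w$, put $n=\lfloor\theta w/(2\Lambda)\rfloor$. Layer $0$ consists of the only child $f_0$ of $T$. Layers $1,\dots,n$ have $w$ features each, so $d=1+nw$. Each feature of a layer $h<n$ has $\Delta$ slots, filled independently and uniformly from layer $h+1$. Its parents are the entries of its slots. Expectations below include this random graph.

A word in $\{1,\dots,\Delta\}^h$ describes a path backwards from $f_0$. For $g$ in layer $h$, let $Y_g$ count the words whose path leads to $g$ and is open. Then $\mathbb E\sum_gY_g=\lambda^h$.

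For two independent uniform words, let $\chi_j$ indicate that their paths meet in layer $j$. Put

$$z_h=\mathbb E\,\theta^{-(\chi_0+\dots+\chi_{h-1})},\qquad a_h=\mathbb E\big[\theta^{-(\chi_0+\dots+\chi_{h-1})}\chi_h\big].$$

Then $a_0=z_0=1$ and $\mathbb E\sum_gY_g^2=\lambda^{2h}a_h$. Different slots have independent entries, so $\mathbb P[\chi_{h+1}=1\mid\chi_0,\dots,\chi_h]\le\chi_h/\Delta+1/w$. We obtain

$$a_{h+1}\le\frac{a_h}\lambda+\frac{z_{h+1}}w,\qquad z_h\le z_{h+1}\le z_h+\frac{a_h}\theta.$$

Iterating gives $a_h\le\lambda^{-h}+\Lambda z_h/w$, and then $z_h\le1+\Lambda/\theta+h\Lambda z_h/(\theta w)$. For $h\le n$ the last term is at most $z_h/2$, so $z_h\le2(1+\Lambda/\theta)$. Thus $a_h\le c_1/w$ whenever $\log_\lambda w\le h\le n$, with $c_1$ independent of $w$.

By the Cauchy–Schwarz inequality, each of these layers satisfies

$$\mathbb E\,|\{g:Y_g>0\}|\ \ge\ \frac{(\mathbb E\sum_gY_g)^2}{\mathbb E\sum_gY_g^2}=\frac1{a_h}\ge\frac w{c_1}.$$

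Summing over the layers gives $\mathbb E|\mathcal K|\ge4cd$ for some $c>0$ and all large $w$. Fix a graph with $\sum_g\pi_g\ge4cd$, and apply Theorem 2 with $\delta=\varepsilon=c$. The cost is at least $4cd-3cd=cd$. □

*Proof of Corollary 2.* **Part 1.** If $\beta>0$ and $a\beta<1$, then $R_m(\beta)=\Theta(\varepsilon^\beta m^{1-a\beta})$. So $R_m(\beta)$ crosses $1$ at a depth $m=\Theta(\varepsilon^{-\beta/(1-a\beta)})$, where

$$|V_m|=\Theta\big(\varepsilon^{-(1+a)\beta/(1-a\beta)}\big).$$

For $\beta>\gamma$, take the least $m$ with $R_m(\beta)\ge1$. Theorem 4 gives $\kappa_n(\varepsilon)\le|V_m|$ for $n\ge m$. For $n<m$, the same bound is achieved by manipulating all features.

For $\beta<\gamma$, take the largest $m$ with $R_m(\beta)\le1$. Theorem 4 gives $\kappa_n(\varepsilon)\ge(1-\eta(\varepsilon))|V_m|$ for all $n\ge m$. Letting $\beta$ tend to $\gamma$ from both sides proves the claim.

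**Part 2.** Choose $\beta\in(1/a,\gamma)$. Then $\sum_hN_h^{-\beta}<\infty$, so for small $\varepsilon$ we have $R_n(\beta)\le1$ for all $n$. Apply part 2 of Theorem 4 with $m=n$. □
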